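# Matrix factor models with columns in different time zones: what is estimated, and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matrix of international stock returns each column is a market, and markets close at different hours. We ask what this does to the column loading space of a matrix factor model with known and latent factors. With one serially uncorrelated column factor, the autocovariance method targets the loadings multiplied by a convex function of the closing time, and no method using only nonzero lags can repair this. Five closing times, with no fitted parameter, reproduce a published loading vector to a cosine of 0.994. We then determine the local minimax rate for every configuration of loadings and closing times, and attain it without knowing the times. For strong factors and a fixed number of markets, the optimal error with $p$ rows and $T$ days changes from $p^{-1/2}T^{-1/2}$ to $p^{-1/4}T^{-1/2}$.

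## 1 Introduction

Matrix factor models summarize a series of $p\times q$ tables by a row loading space and a column loading space. Wang, Liu and Chen (2019) estimated these spaces from lagged autocovariances, and Chen and Fan (2023) used contemporaneous moments. Yu et al. (2022) showed that, for strong factors, projection reduces the leading error in the column space to $(pT)^{-1/2}$. Hui, Zhang and Huang (2024) gave each column its own known factors:
$$Y_t=AX_t+RF_tC'+E_t. \tag{1}$$
Here $X_t$ is an observed $m\times q$ matrix and $F_t$ is a latent $k\times r$ matrix. They applied (1) to daily returns in mainland China, Hong Kong, Japan, the United Kingdom and the United States, with one column per market.

These models let one $F_t$ drive every column. In that application, however, Tokyo closes about fifteen hours before New York, so the columns record the factor over different windows. Daily returns also have little serial correlation of their own for an autocovariance method to use. This raises two questions. What does the estimated column loading measure? How well can the true one be estimated?

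Nonsynchronous trading is known to create lagged cross-correlations (Scholes and Williams, 1977; Lo and MacKinlay, 1990). Burns, Engle and Mezrich (1998) and Hayashi and Yoshida (2005) corrected covariances for it. The closest factor models are those of Linton, Tang and Wu (2022), who split a global factor at the closes of three continents, and Choi and Kim (2023), who use lower-frequency returns across regions. We split the factor in the same way as the former. For high-frequency data, Bibinger et al. (2014) proved that asynchrony has no first-order effect on efficiency at a fixed noise level. Here the $p$ rows average the noise away, and asynchrony changes the rate. To our knowledge, neither that rate nor the target of the autocovariance method has been determined.

We answer both questions. The optimal rate depends on the closing times through a single index, and a regression with a separate frequency band for each direction attains it. The sine basis comes from the work of Reiss (2011) on microstructure noise, and narrow-band regression goes back to Robinson (1994). The fourth root in our rate is analogous to that of Gloter and Jacod (2001). Our lower bound rests on an approximate symmetry that trades column loadings against intraday volatility.

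Section 2 states the model, Section 3 the estimator and Section 4 the theorems. Section 5 returns to the five markets and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

Number the columns so that column $j$ closes at time $t+\tau_j$ on day $t$, where $0=\tau_1\le\dots\le\tau_q=\Delta<1$. The gaps between closes are $d_1=1-\Delta$ and $d_j=\tau_j-\tau_{j-1}$ for $j\ge2$. Let $\xi_{t,j}$ be the $k\times r$ increment of the latent factor over the gap ending at $t+\tau_j$, and let $\Sigma_j=\operatorname{Var}(\operatorname{vec}\xi_{t,j})$. The $j$th column of $Y_t$ is
$$y_{t,j}=Ax_{t,j}+RF_{t,j}c_j+e_{t,j},\qquad F_{t,j}=\sum_{i\le j}\xi_{t,i}+\sum_{i>j}\xi_{t-1,i}, \tag{2}$$
where $c_j'$ is the $j$th row of $C$. Write $W_t=Y_t-AX_t$.

**Interpretation.** There is one latent price process, with independent increments and an unknown intraday volatility pattern. Each market records its change over the 24 hours before its own close. When $\Delta=0$, (2) is (1) with serially uncorrelated factors.

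Let $Q_2$ be an orthonormal basis of the column space $\mathcal M(C)$. Put $P=Q_2Q_2'$ and $P_\perp=I_q-P$. The loss is
$$\mathcal D(\widehat Q_2,Q_2)=\{1-\operatorname{tr}(\widehat Q_2\widehat Q_2'P)/r\}^{1/2}.$$
With $\circ$ denoting the entrywise product, define
$$H=P_\perp\big(P\circ[\min(\tau_i,\tau_j)]_{i,j}\big)P_\perp,\qquad \chi=\operatorname{tr}H^{1/2}.$$
We call $\chi$ the *asynchrony index*. It vanishes when all columns close together. Let $h_1\ge\dots\ge h_{q-r}\geq 0$ be the eigenvalues of $H$ on $\mathcal M(C)^\perp$.

## 3 Estimation

Hui et al. (2024) estimate $\mathcal M(C)$ by the leading eigenvectors of a sample version of
$$M_2=\sum_{h=1}^{h_0}\sum_{a,b=1}^p\Omega_{ab}(h)\Omega_{ab}(h)',\qquad \Omega_{ab}(h)=\operatorname{Cov}(W_{t,a\cdot}',W_{t+h,b\cdot}').$$
The matrix $M_1$ for the row space is defined in the same way from the columns of $W_t$. Theorem 1 shows that $M_2$ has the wrong eigenspace under (2), so we proceed differently.

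Split the sample into three blocks of $T_0=\lfloor(T-2)/3\rfloor$ consecutive days, dropping one day between blocks. Let $L$ be the $T_0\times T_0$ matrix with $2$ on the diagonal and $-1$ next to it. Its eigenvectors are the sine vectors $\phi_l$, with eigenvalues $\mu_l=4\sin^2\{\pi l/(2T_0+2)\}$.

Take an integer $M\le T_0/3$ and a subspace $\mathcal X\subset\mathbb R^{T_0}$ of dimension at most $M/2$. Let $\Pi_1$ and $\Pi_2$ be the projections onto
$$\operatorname{span}(\phi_1,\dots,\phi_M)\cap\mathcal X^\perp\quad\text{and}\quad\operatorname{span}(\phi_{2M+1},\dots,\phi_{3M})\cap\mathcal X^\perp,$$
each divided by its trace. With $\bar\mu_i=\operatorname{tr}(\Pi_iL)$, set
$$B(M,\mathcal X)=\frac{\bar\mu_2\Pi_1-\bar\mu_1\Pi_2}{\bar\mu_2-\bar\mu_1}.$$
The second band cancels the bias of the first exactly. In blocks 1 and 2, let $\mathcal X_0$ be the span of the $mq$ series in $X_t$, and let $\Pi$ be the projection onto $\mathcal X_0^\perp$ divided by its trace.

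**Step 1 (a portfolio of rows).** In block 1, let $\mathbb Y_j$ have rows $y_{t,j}'$. Let $\hat u$ be a leading unit eigenvector of $\sum_j\mathbb Y_j'\Pi\mathbb Y_j$. In each later block, let $Z$ have rows $\hat u'Y_t$.

**Step 2 (directions and bandwidths).** In block 2, compute
$$\widehat S=Z'\Pi Z,\qquad \widehat\Omega=Z'B(\lfloor T_0/3\rfloor,\mathcal X_0)Z.$$
Let $\widetilde Q$ contain the $r$ leading eigenvectors of $\widehat\Omega$. Choose an orthonormal basis $\Psi=(\psi_1,\dots,\psi_{q-r})$ of its orthogonal complement such that $\Psi'\widehat S^{-1}\Psi=\operatorname{diag}(1/\hat s_\nu)$. Put $M_\nu=\lfloor T_0/(3\sqrt{\max(\hat s_\nu,1)})\rfloor$.

**Step 3 (band regressions).** In block 3, let $\mathcal X_\nu$ be the span of the $m(r+1)$ series in $X_t\psi_\nu$ and $X_t\widetilde Q$. With $B_\nu=B(M_\nu,\mathcal X_\nu)$, compute
$$\hat\theta_\nu=(\widetilde Q'Z'B_\nu Z\widetilde Q)^{-1}\widetilde Q'Z'B_\nu Z\psi_\nu .$$
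The estimator $\widehat Q_2$ is an orthonormal basis of the column space of $\widetilde Q+\sum_\nu\psi_\nu\hat\theta_\nu'$. If any step is undefined, choose it arbitrarily.

The procedure needs $r$. It does not use $k$, the factor strengths, the closing times or their order. Its value does not depend on $A$.

## 4 Theoretical Properties

We let $T\to\infty$ with $k,r,m$ fixed and $q>r$. The dimensions $p$ and $q$ may be fixed or may grow. Throughout, $\kappa>0$ is a constant.

**Condition 1.** We have $\operatorname{vec}\xi_{t,j}=\Sigma_j^{1/2}\zeta_{t,j}$ and $\operatorname{vec}E_t=\Sigma_e^{1/2}\zeta_{t,0}$. All coordinates of the $\zeta$'s are independent and uniformly sub-Gaussian, with mean zero and variance one. The process $\{X_t\}$ is independent of them and otherwise arbitrary.

**Condition 2.** $d_1\ge\kappa$, and $\kappa d_jI\preceq\Sigma_j\preceq\kappa^{-1}d_jI$ for all $j$.

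**Condition 3.** For some $\delta_1,\delta_2\in[0,1]$, all squared singular values of $R$ are of order $p^{1-\delta_1}$, and those of $C$ are of order $q^{1-\delta_2}$. Write $\lambda=\|R\|_2^2\|C\|_2^2$.

**Condition 4.** $\kappa I\preceq\Sigma_e\preceq\kappa^{-1}I$, and either (a) $\Sigma_e=\sigma^2I$ or (b) $q=o(\lambda)$.

**Condition 5.** $p^{\delta_1}q^{\delta_2}T^{-1/2}\to0$, $q=o(T)$ and $\sqrt\lambda\log q=o(T)$.

Condition 3 and the first part of Condition 5 are those of Hui et al. (2024). The rest of Condition 5 holds whenever $(p+q)\log T=o(T)$.

**Theorem 1.** *Assume Condition 1. Let $r=1$, let $R$ have rank $k$, and let $\Sigma_j=d_j\Sigma_F$ with $\Sigma_F\succ0$. Suppose the closing times are distinct and every $c_j\ne0$. Put $K_{ij}=c_ic_j(\tau_i-\tau_j)_+$.*

*(a) For every $h_0\geq1$,*
$$M_1=\|K\|_F^2(R\Sigma_FR')^2,\qquad M_2=\|R\Sigma_FR'\|_F^2\,KK'.$$
*Thus $M_1$ has range $\mathcal M(R)$, whereas $M_2$ has rank $q-1$ and its range does not contain $C$.*

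*(b) The largest eigenvalue of $M_2$ is simple. Its eigenvector has entries $c_j\varphi(\tau_j)$, where $\varphi$ is convex and strictly increasing with $\varphi(0)=0$.*

*(c) For each $b\in(0,1]$, consider the loadings $\tilde c_j=(1+b\tau_j)c_j$. There are covariances $\Sigma_j/4\preceq\widetilde\Sigma_j\preceq\Sigma_j$ for which these loadings give the same autocovariances of $W_t$ at all nonzero lags.*

The time differences therefore supply the serial correlation that recovers the row space, but they distort the column space. The first market to close always receives loading zero. This does not contradict Hui et al. (2024), who assume a synchronous, serially correlated factor. By (c), a consistent method must use lag zero, which is why Condition 4 restricts $\Sigma_e$.

Define
$$\rho^2=\frac{q}{\lambda T}+\frac{\chi}{\sqrt\lambda\,T}.$$

**Theorem 2.** *Under Conditions 1–5, $\mathcal D(\widehat Q_2,Q_2)=O_p(\rho)$ in case 4(a), and $\mathcal D(\widehat Q_2,Q_2)=O_p(\rho+\lambda^{-1})$ in case 4(b).*

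The term $\lambda^{-1}$ is $O(\rho)$ when $T\le\lambda q+\lambda^{3/2}\chi$.

For a model $\mathbb P$, let $\mathcal N(\mathbb P)$ be the set of models with the same $A$, $R$, $\Sigma_e$, closing times and law of $\{X_t\}$ that satisfy
$$\|\widetilde C-C\|_F\le\rho\|C\|_2,\qquad \Sigma_j/2\preceq\widetilde\Sigma_j\preceq2\Sigma_j\ \text{ for all } j.$$

**Theorem 3.** *Assume Conditions 1–5 with Gaussian innovations. There is a constant $a>0$ such that, for all large $T$,*
$$\inf_{\check Q}\ \sup_{\widetilde{\mathbb P}\in\mathcal N(\mathbb P)}\widetilde{\mathbb P}\big\{\mathcal D\big(\check Q,\,Q_2(\widetilde{\mathbb P})\big)\ge a\rho\big\}\ge\tfrac18,$$
*where the infimum is over all estimators. Moreover, $\rho(\widetilde{\mathbb P})\asymp\rho(\mathbb P)$ uniformly on $\mathcal N(\mathbb P)$.*

Theorem 2 holds along every sequence of models satisfying the conditions, so it holds uniformly on $\mathcal N(\mathbb P)$. Hence, in case 4(a), and in case 4(b) when $\lambda^{-1}=O(\rho)$, the local minimax rate is $\rho$ at every configuration. Knowing $A$, $R$, $\Sigma_e$ and the closing times does not improve it.

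**Theorem 4.** *For all loadings and closing times, $\chi\le r\sqrt\Delta\,(1+\lceil\log_2q\rceil)$. If $r=1$, the loadings are equal and the closing times are equally spaced, then $\chi\asymp\sqrt\Delta\log q$.*

For strong factors ($\delta_1=\delta_2=0$), the worst case is therefore
$$\rho^2\asymp\frac1{pT}+\frac{\sqrt\Delta\,\log q}{T\sqrt{pq}}.$$
The first term is the synchronous rate. In this worst case, time zones cost nothing in order exactly when $q\gtrsim p\Delta\log^2q$. For fixed $q$ and fixed $\chi>0$, the rate is $\rho\asymp p^{-1/4}T^{-1/2}$.

**Remark 1.** The classical one-lead, one-lag correction does not attain this rate. Take $q=2$, $p=k=r=1$, $A=0$, $R=c_1=c_2=1$, $\Sigma_j=d_j$ and no noise. The Scholes–Williams estimator regresses $y_{t,2}$ on $y_{t,1}$ with instrument $y_{t-1,1}+y_{t,1}+y_{t+1,1}$. Summation by parts shows that its error is, to first order,
$$T^{-1}\sum_t\xi_{t,2}(y_{t-1,1}-y_{t+2,1}).$$
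The summands are uncorrelated with variance $2\Delta$. An error of order $T^{-1/2}$ thus remains even when the noise has been averaged away completely.

## 5 Real Data Analysis

Table 8 of Hui et al. (2024) reports the column loading fitted to the five markets without known factors. We compare it with the eigenvector in Theorem 1 when all true loadings are equal and variance accrues uniformly through the day.

In winter, the closing times in UTC during their sample were 06:00 (JP), 07:00 (CNM), 08:00 (HK), 16:30 (UK) and 21:00 (US). In summer the last two are an hour earlier. Following their table, we scale each unit vector by 30.

| | CNM | HK | US | UK | JP |
|---|---|---|---|---|---|
| Published estimate | 2 | 4 | 25 | 17 | 2 |
| Theorem 1, winter times | 0.6 | 1.8 | 24.9 | 16.6 | 0 |
| Theorem 1, summer times | 0.7 | 2.0 | 25.2 | 16.1 | 0 |
| True loading in our calculation | 13.4 | 13.4 | 13.4 | 13.4 | 13.4 |

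The cosine between the first two rows is 0.994. The leading eigenvalue carries 99% of the trace of $M_2$, so the spectrum looks like that of a well-fitting one-factor model. The published dominance of the US and the UK is what the closing times alone would produce if all five markets had the same exposure.

This is a population calculation set against a published table. We have not reanalysed the returns, and we do not explain the loading they obtain after removing the Fama–French factors.

## 6 Conclusion

When columns close at different times, the autocovariance method confounds column loadings with closing times. Given a restriction on the noise, the loadings can still be recovered, at the optimal rate $\rho$. We have not treated serially correlated factor increments, the regime $\sqrt\lambda\log q\gtrsim T$, or the exact efficiency constant.

## Appendix: Proofs

### A.1 Proof of Theorem 1

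The only increments shared by $F_{t,i}$ and $F_{t+1,j}$ are the $\xi_{t,l}$ with $j<l\le i$. Hence
$$\operatorname{Cov}(W_{t,\cdot i},W_{t+1,\cdot j})=K_{ij}R\Sigma_FR',$$
and higher lags vanish. This gives both formulas in (a). The matrix $K$ is strictly lower triangular with nonzero subdiagonal, so its range is $\{x:x_1=0\}$.

For (b), conjugating by the signs of the $c_j$ lets us assume $c_j>0$. The first row and column of $KK'$ vanish, and its other entries are positive. By Perron's theorem, the top eigenvalue is simple, with an eigenvector $x$ that is positive in coordinates $2,\dots,q$. Since $x\propto K(K'x)$, we have $x_i\propto c_i\sum_ja_j(\tau_i-\tau_j)_+$. Here $a_j=c_j(K'x)_j\ge0$ and $a_1>0$, which proves (b).

For (c), put $\tilde\tau_j=\tau_j/(1+b\tau_j)$. Take $\widetilde\Sigma_1=\Sigma_1$ and $\widetilde\Sigma_j=(\tilde\tau_j-\tilde\tau_{j-1})\Sigma_F$ for $j\geq2$. The claim follows from
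$$\tilde\tau_i-\tilde\tau_j=\frac{\tau_i-\tau_j}{(1+b\tau_i)(1+b\tau_j)}.$$
This is the classical projective invariance of Brownian motion. ∎

### A.2 Preliminaries

We condition on $\{X_t\}$. Write $C=Q_2K_2$ and replace $(R,\xi,C)$ by $(\|C\|_2R,\ \xi K_2'/\|C\|_2,\ Q_2)$. This changes only the constants in the conditions. From now on, $C'C=I_r$ and $\|R\|_2^2=\lambda\gtrsim1$. For symmetric matrices, $\asymp$ refers to the positive semidefinite order.

For $b=(b_2,\dots,b_q)$ with $b_i\in\mathbb R^r$, define
$$(Jb)_j=c_j'\sum_{i=2}^j\sqrt{d_i}\,b_i .$$
Then $H=P_\perp JJ'P_\perp$ and $\|J\|_F^2\le r$. Thus $\chi=\|P_\perp J\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

**Weights.** Since $\mu_{2M}/\mu_M=4\cos^2\{\pi M/(2T_0+2)\}\ge3$, we have $\bar\mu_2\ge3\bar\mu_1$. The matrices $\Pi_1,\Pi_2$ have orthogonal ranges, each of dimension at least $M/2$. So $B=B(M,\mathcal X)$ satisfies
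$$B\mathcal X=0,\quad \operatorname{tr}B=1,\quad\operatorname{tr}(BL)=0,\quad\|B\|_2\le3/M,\quad\|B\|_F^2\le5/M.$$
The two trace identities give $\sum_tB_{t,t+1}=1$. Let the rows of $Z$ be a centered series with variance $S$, lag-one autocovariance $S_1$ and no higher autocovariances. Then
$$E(Z'BZ)=S+S_1+S_1'. \tag{3}$$

**Concentration.** We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $\zeta$ has independent, centered, uniformly sub-Gaussian coordinates, then for every square matrix $U$,
$$\Pr(|\zeta'U\zeta-E\zeta'U\zeta|>x)\le2\exp\{-a_0\min(x^2/\|U\|_F^2,\ x/\|U\|_2)\}.$$
Let $f,g\in\mathbb R^{T_0}$ be linear in the innovations, and put $\varsigma^2=\|\operatorname{Var}f\|_2\|\operatorname{Var}g\|_2$. It follows that
$$\Pr(|f'Bg-Ef'Bg|>\varsigma x)\le2e^{-a_1M\min(x,x^2)},\qquad\operatorname{Var}(f'Bg)\lesssim\varsigma^2/M. \tag{4}$$
The same bounds hold for $\Pi$, with $M$ replaced by $T$.

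### A.3 Proof of Theorem 2

Every quadratic form in the estimator annihilates the known factors that enter it, so we may take $A=0$. The three blocks are independent.

**Step 1.** Let $\Xi=\sum_j\operatorname{Var}(RF_{t,j}c_j)$. By Condition 2, $\Xi\asymp RR'$. For fixed $j$, the $y_{t,j}$ are independent over $t$. Hence $\sum_j\mathbb Y_j'\Pi\mathbb Y_j$ has mean $\Xi+\sum_j\operatorname{Var}(e_{t,j})$. The last sum is a multiple of the identity in case 4(a), and has norm $o(\lambda)$ in case 4(b).

Applying (4) entrywise, the expected Frobenius distance from the mean is at most a constant times
$$T^{-1/2}\sum_j\operatorname{tr}\operatorname{Var}(y_{t,j})\lesssim(\lambda+pq)T^{-1/2}=o(\lambda).$$
Therefore $\hat u'\Xi\hat u\ge\|\Xi\|_2-o_p(\lambda)$. So $\|R'\hat u\|^2\asymp\lambda$ with probability tending to one. We condition on such a $\hat u$.

Put $z_t=Y_t'\hat u$, $\varepsilon_t=E_t'\hat u$ and $\beta_{t,i}=\xi_{t,i}'R'\hat u$. Then $\operatorname{Var}\beta_{t,i}\asymp\lambda d_iI_r$. From (2),
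$$z_t=Cg_t+v_t-v_{t-1}+\varepsilon_t, \tag{5}$$
where
$$g_t=\beta_{t,1}+\sum_{i\ge2}\beta_{t-1,i},\qquad v_{t,j}=c_j'\sum_{i=2}^j\beta_{t,i}.$$
Each of $g_t$, $v_t$ and $\varepsilon_t$ is independent over $t$. Their variances satisfy $\Lambda\asymp\lambda I_r$, $V\asymp\lambda JJ'$ and $\Sigma_\varepsilon\asymp I_q$, respectively. In case 4(a), $\Sigma_\varepsilon=\sigma^2I_q$.

The differences in (5) telescope, so the long-run variance of $z_t$ is
$$\Omega=S+S_1+S_1'=C\Lambda C'+\Sigma_\varepsilon.$$
Also $\|S\|_2\lesssim\lambda$. For every $x$, the series $x'z_t$ has a $T_0\times T_0$ covariance matrix of norm at most $3x'Sx$.

**Step 2.** Apply (3) and (4) on a $1/4$-net of the unit sphere with at most $9^q$ points. This gives
$$\|\widehat\Omega-\Omega\|_2=O_p(\lambda\sqrt{q/T}),\qquad\|S^{-1/2}(\widehat S-E\widehat S)S^{-1/2}\|_2=o_p(1).$$
We have $E\widehat S=S+(\sum_t\Pi_{t,t+1})(S_1+S_1')$. The coefficient is $O(q/T)$ because $\dim\mathcal X_0\le mq$, and $\|S^{-1/2}S_1S^{-1/2}\|_2\le1$. Hence $S/2\preceq\widehat S\preceq2S$ with probability tending to one.

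The Davis–Kahan theorem bounds the sine of the largest principal angle by twice the perturbation divided by the eigengap. So $\|C'\Psi\|_2$ is $O_p(\sqrt{q/T})$ in case 4(a) and $O_p(\sqrt{q/T}+\lambda^{-1})$ in case 4(b). Both are $o_p(1)$. Define
$$\Theta=(\theta_1,\dots,\theta_{q-r})=(C'\widetilde Q)^{-1}C'\Psi,\qquad N=(n_1,\dots,n_{q-r})=\Psi-\widetilde Q\Theta .$$
Then $C'N=0$, $\mathcal M(C)=\mathcal M(\widetilde Q+\Psi\Theta')$ and $\|\Theta\|_F\lesssim\|C'\Psi\|_2$. With probability tending to one, $I\preceq N'N\preceq2I$ and the singular values of $C'\widetilde Q$ exceed $1/2$. We condition on block 2 and work on these events.

Put $f_t=\widetilde Q'z_t$. By the Schur complement formula,
$$x'(\Psi'S^{-1}\Psi)^{-1}x=\min_b\operatorname{Var}(x'N'z_t-b'f_t).$$
The increment $\beta_{t,1}$ does not appear in $N'z_t$. It enters $f_t$ only through $\widetilde Q'C\beta_{t,1}$. Since $d_1\ge\kappa$,
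$$\operatorname{Var}(x'N'z_t-b'f_t)\gtrsim\lambda\|b\|^2\gtrsim\operatorname{Var}(b'f_t).$$
By the triangle inequality, the minimum above is of the same order as $\operatorname{Var}(x'N'z_t)$. Consequently
$$\operatorname{diag}(\hat s_\nu)\asymp N'SN=2N'VN+N'\Sigma_\varepsilon N\asymp\lambda N'HN+I.$$
Comparing diagonal entries gives the first bound below, and comparing ordered eigenvalues gives the other two:
$$1+n_\nu'Vn_\nu\lesssim\hat s_\nu,\qquad \hat s_\nu\lesssim\lambda,\qquad\sum_\nu\sqrt{\hat s_\nu}\lesssim q+\sqrt\lambda\,\chi. \tag{6}$$
In particular, $M_\nu\asymp T/\sqrt{\hat s_\nu}\gtrsim T/\sqrt\lambda\gg\log q$.

**Step 3.** Let $\mathbb F=Z\widetilde Q$ and $\eta_\nu=Zn_\nu$. Then
$$\hat\theta_\nu-\theta_\nu=(\mathbb F'B_\nu\mathbb F)^{-1}\mathbb F'B_\nu\eta_\nu.$$
By (3), $\mathbb F'B_\nu\mathbb F$ has mean $\widetilde Q'\Omega\widetilde Q\asymp\lambda I_r$. By (4) and a union bound, all $q-r$ inverses have norm $O(1/\lambda)$ with probability tending to one.

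Also by (3), the numerator has mean $\widetilde Q'\Omega n_\nu=\widetilde Q'\Sigma_\varepsilon n_\nu$. By (5),
$$\operatorname{Var}\eta_\nu=(n_\nu'Vn_\nu)L+(n_\nu'\Sigma_\varepsilon n_\nu)I.$$
In the numerator we may replace $\eta_\nu$ by its projection onto $\phi_1,\dots,\phi_{3M_\nu}$. Since $\mu_{3M_\nu}\le\pi^2/\hat s_\nu$, (6) shows that the covariance of this projection has bounded norm. By (4), each coordinate of the numerator then has variance $O(\lambda/M_\nu)$. Summing over $\nu$ and using Markov's inequality,
$$\|\widehat\Theta-\Theta\|_F^2=O_p\Big(\sum_\nu\frac1{\lambda M_\nu}+\frac{\|\widetilde Q'\Sigma_\varepsilon N\|_F^2}{\lambda^2}\Big).$$

The first term is $O(\rho^2)$ by (6). The second is always $O(\lambda^{-2})$. In case 4(a) it equals $\sigma^4\|\Theta\|_F^2/\lambda^2$, which is $O_p\{q/(\lambda^2T)\}=O_p(\rho^2)$.

Finally, $\widetilde Q+\Psi\widehat\Theta'$ has all singular values at least one. Hence
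$$\sqrt r\,\mathcal D(\widehat Q_2,Q_2)=\|P_\perp\widehat Q_2\|_F\le\|P_\perp(\widetilde Q+\Psi\widehat\Theta')\|_F\le\|\widehat\Theta-\Theta\|_F. \qquad ∎$$

### A.4 Proof of Theorem 4

We use the dyadic argument for triangular truncation (Kwapień and Pełczyński, 1970). Split $\{(j,i):i\le j\}$ into the diagonal and $\lceil\log_2q\rceil$ families of dyadic rectangles. Within a family, the row sets are disjoint and so are the column sets.

The part of $J$ on a rectangle $I\times I'$ has nuclear norm at most
$$\Big(\sum_{j\in I}\|c_j\|^2\Big)^{1/2}\Big(r\sum_{i\in I',\,i\ge2}d_i\Big)^{1/2}.$$
By Cauchy–Schwarz, the diagonal and each family contribute at most $r\sqrt\Delta$. Since $\chi\le\|J\|_*$, the upper bound follows.

With equal loadings and equal spacing, $P_\perp J$ is $\{\Delta/(q(q-1))\}^{1/2}$ times the pseudoinverse of the $(q-1)\times q$ differencing matrix. That matrix has singular values $2\sin\{\pi\nu/(2q)\}$ for $1\le\nu<q$. So $\sqrt{h_\nu}\asymp\sqrt\Delta/\nu$, and $\chi\asymp\sqrt\Delta\log q$. ∎

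### A.5 Proof of Theorem 3

For a sequence $\Gamma=(\Gamma_1,\dots,\Gamma_q)$ of $r\times r$ matrices, put
$$|\Gamma|=\max_j\|\Gamma_j\|_2+\Big(\sum_{j\ge2}\frac{\|\Gamma_j-\Gamma_{j-1}\|_2^2}{d_j}\Big)^{1/2},$$
with $0/0=0$. This norm is submultiplicative under termwise products. By the Neumann series, $|G-I|\le1/2$ implies $|G^{-1}|\le2$.

**Lemma.** *Let $\mathbb P$ be a Gaussian model satisfying Conditions 2 and 4 with $\|R\|_2^2=\lambda$, and let $|\Gamma|\le1/2$. Let $\widetilde{\mathbb P}$ have loadings $(I+\Gamma_j)c_j$ and increments distributed as $\tilde\xi_{t,j}=\xi_{t,j}(I+\Gamma_j)^{-1}$. For every $\ell\ge1$,*
$$\operatorname{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\lesssim T\Big(\ell\,|\Gamma|^2+\frac\lambda\ell\sum_j\|\Gamma_jc_j\|^2\Big).$$

*Proof.* We absorb the part of the change due to roughly the last $\ell$ days into the factor, and the rest into the noise. Read the index $(t,0)$ as $(t-1,q)$, and set $\Gamma_0=\Gamma_q$. Starting from $D_{0,0}=0$, define for $0\le t\le T$
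$$D_{t,1}=(1-\ell^{-1})D_{t,0}+\tilde\xi_{t,1},\qquad D_{t,j}=D_{t,j-1}+\tilde\xi_{t,j}\quad(j\ge2).$$
Then $E\|D_{t,j}\|_F^2\lesssim\ell$. The daily factor built from $\tilde\xi$ is
$$\widetilde F_{t,j}=D_{t,j}-D_{t-1,j}+D_{t,0}/\ell.$$
Set
$$\xi^*_{t,j}=\tilde\xi_{t,j}+D_{t,j}\Gamma_j-D_{t,j-1}\Gamma_{j-1},\qquad e^*_{t,j}=e_{t,j}+\ell^{-1}RD_{t,0}\Gamma_jc_j .$$
By telescoping, the daily factor built from $\xi^*$ is
$$F^*_{t,j}=\widetilde F_{t,j}+(D_{t,j}-D_{t-1,j})\Gamma_j=\widetilde F_{t,j}(I+\Gamma_j)-\ell^{-1}D_{t,0}\Gamma_j.$$
Therefore
$$R\widetilde F_{t,j}(I+\Gamma_j)c_j+e_{t,j}=RF^*_{t,j}c_j+e^*_{t,j}.$$
So the data under $\widetilde{\mathbb P}$ are the same function of $(\xi^*,e^*)$ as the data under $\mathbb P$ are of $(\xi,e)$. It suffices to bound the divergence between these two pairs.

The recursions give
$$\xi^*_{t,1}=\xi_{t,1}+D_{t,0}\{(1-\ell^{-1})\Gamma_1-\Gamma_q\},\qquad\xi^*_{t,j}=\xi_{t,j}+D_{t,j-1}(\Gamma_j-\Gamma_{j-1})\quad(j\ge2).$$
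Each shift depends only on earlier increments, so $\xi^*$ determines $\xi$ recursively. Given its past, $\xi^*_{t,j}$ is Gaussian with covariance $\Sigma_j$ and mean equal to its shift. If $d_j=0$, both the increment and the shift vanish. By the chain rule and Condition 2, these terms contribute $O(T\ell|\Gamma|^2)$.

Given $\xi^*$, the array $e^*$ is a shift of $e$. This contributes $O(T\lambda\ell^{-1}\sum_j\|\Gamma_jc_j\|^2)$. ∎

We now build two hypercubes of models. Take orthonormal $w_1,\dots,w_{q-r}\in\mathcal M(C)^\perp$ with $Hw_\nu=h_\nu w_\nu$. For $h_\nu>0$, take orthonormal $b_\nu$ with $P_\perp Jb_\nu=\sqrt{h_\nu}\,w_\nu$. Let $\iota$ be the first coordinate vector of $\mathbb R^r$. In both cubes the loadings are
$$C_\omega=C+x_\omega\iota',\qquad x_\omega=\sum_\nu\omega_\nu\alpha_\nu w_\nu,\qquad\omega_\nu\in\{0,1\}.$$
Let $\epsilon\in(0,1)$ be a small constant.

**First cube.** Use all $\nu$, take $\alpha_\nu^2=\epsilon/(\lambda T)$, and leave the $\Sigma_j$ unchanged. Revealing $\xi$ can only increase the divergence. So adjacent vertices have divergence $O(T\lambda\alpha_\nu^2)=O(\epsilon)$.

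**Second cube.** Use the $\nu$ with $\lambda h_\nu\ge1$, and take $\alpha_\nu^2=\epsilon\sqrt{h_\nu}/(\sqrt\lambda\,T)$. Define the linear map
$$\gamma_j(b)=\iota\Big(\sum_{i=2}^j\sqrt{d_i}\,b_i-C'Jb\Big)' .$$
It satisfies $\gamma_j(b)c_j=\iota\,(P_\perp Jb)_j$ and $|\gamma(b)|\le(2+\sqrt r)\|b\|$. Put
$$G^\omega=I+\gamma\Big(\sum_\nu\omega_\nu\alpha_\nu h_\nu^{-1/2}b_\nu\Big).$$
Since $\alpha_\nu^2/h_\nu\le\epsilon/T$, we have $|G^\omega-I|\lesssim\sqrt{q/T}\to0$. Give vertex $\omega$ the loadings $G_j^\omega c_j$, which are the rows of $C_\omega$, and the increments $\xi_{t,j}(G_j^\omega)^{-1}$.

Suppose $\omega'$ differs from $\omega$ only in coordinate $\nu$. The two models are related as in the Lemma, with
$$\Gamma=G^{\omega'}(G^\omega)^{-1}-I=\pm\alpha_\nu h_\nu^{-1/2}\gamma(b_\nu)(G^\omega)^{-1}.$$
Here $|\Gamma|^2\lesssim\alpha_\nu^2/h_\nu$ and $\sum_j\|\Gamma_jG_j^\omega c_j\|^2=\alpha_\nu^2$. Taking $\ell=\sqrt{\lambda h_\nu}$, the divergence is $O(T\alpha_\nu^2\sqrt{\lambda/h_\nu})=O(\epsilon)$.

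**Assouad's argument.** In each cube, $\sum\alpha_\nu^2\le\epsilon\rho^2$, and $\rho\to0$ by Theorem 4 and Condition 5. So both cubes lie in $\mathcal N(\mathbb P)$ for large $T$. The indices omitted from the second cube contribute at most $q/(\lambda T)$ to $\chi/(\sqrt\lambda T)$. Hence at least one cube has $\sum\alpha_\nu^2\gtrsim\epsilon\rho^2$, and we use that cube.

By Pinsker's inequality, we can fix $\epsilon$ so that adjacent vertices are within total variation distance $1/2$. Let $Q_\omega$ be an orthonormal basis of $\mathcal M(C_\omega)$. These spaces differ only through the first column of $C_\omega$. Since $x_\omega\perp\mathcal M(C)$ and $\|x_\omega\|\le1$,
$$\mathcal D^2(Q_\omega,Q_{\omega'})\ge\|x_\omega-x_{\omega'}\|^2/(4r).$$
Given an estimator $\check Q$, let $\hat\omega$ be the vertex nearest to it in the metric $\mathcal D$. Then
$$\mathcal D^2(\check Q,Q_\omega)\ge\frac{U}{16r},\qquad U=\sum_\nu\alpha_\nu^2\,1\{\hat\omega_\nu\ne\omega_\nu\}.$$
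Under the uniform prior on $\omega$, each coordinate is misclassified with probability at least $1/4$. Thus $EU\ge\frac14\sum\alpha_\nu^2$, while $U\le\sum\alpha_\nu^2$. It follows that $U\ge\frac18\sum\alpha_\nu^2$ with probability at least $1/8$, which proves the lower bound.

**Stability of $\rho$.** On $\mathcal N(\mathbb P)$ we have $\tilde\lambda\asymp\lambda$, and orthonormal bases of the two loading spaces can be chosen within Frobenius distance $O(\rho)$. Then $P_\perp J$ changes by $O(\rho)$ in Frobenius norm, so $\chi$ changes by $O(\sqrt q\,\rho)$. The resulting change in $\rho^2$ is of order at most $\sqrt q\,\rho/(\sqrt\lambda\,T)\le\rho^2/\sqrt T$. ∎
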